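\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{xspace}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\prob}{Prob}
\newenvironment{proofof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}
\newcommand{\oona}{(1+1)~NA\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\expect}[1]{\mathrm{E}[#1]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}(r,D)}
\newcommand{\half}{\textsc{Half}\xspace}
\newcommand{\quarter}{\textsc{Quarter}\xspace}
\newcommand{\twoquarters}{\textsc{TwoQuarters}\xspace}
\newcommand{\localopt}{\textsc{LocalOpt}\xspace}

\title{Neuroevolution in Spherical Coordinates Can Take\\ Superexponential Time to Train a Single Neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

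\begin{abstract}
The \oona of Fischer, Larsen and Witt solves their benchmark \quarter in two dimensions in expected time polylogarithmic in the resolution~$r$. We study the same benchmark in dimension $D\to\infty$, with normal vectors in standard spherical coordinates and $r$ divisible by~$8$. For one neuron and harmonic mutation, the expected time is polynomial in $r$ and~$D$ if and only if $D=O(\log r)$. If $r=\omega(\sqrt{D/\log D})$ and $\log r=o(D)$, it equals
\[
\left((1+o(1))\,\frac{\pi D}{2e\ln(rD)}\right)^{D/2}.
\]
If $r=o(\sqrt{D/\log D})$, it equals $((1+o(1))r/2)^D$, which random search also achieves. In these two ranges, the lower bounds extend to every fixed union-of-arcs problem whose classes have unequal volumes, and for $r\le D/\ln D$ they hold with probability $1-o(1)$. In contrast, the balanced problem \half takes polynomial expected time if $r=\Omega(D/\log D)$. Even \half needs exponentially many examples when selection is based on fresh random samples.
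\end{abstract}

\section{Introduction}

In \emph{neuroevolution}, an evolutionary algorithm searches for the parameters, and sometimes the topology, of an artificial neural network; see \cite{SCLM19} for a survey. The method needs no derivatives, so it also applies to networks of threshold neurons. Since most networks have many inputs, it is important to know how its cost depends on the input dimension.

The runtime analysis of neuroevolution was initiated by Fischer, Larsen and Witt \cite{FLW23}. Their algorithm, the \oona, describes a neuron by angles and a bias, each discretized with resolution~$r$. Their benchmarks are classification problems on the unit sphere in~$\R^D$. For $D=2$ and the harmonic mutation of \cite{DRWW11}, they prove expected times of $O(\log^2 r)$ on \half (with fixed bias) and $O(\log^3 r)$ on \quarter and \localopt. The benchmarks are defined for all~$D$. The authors report successful experiments with spherical coordinates beyond two dimensions, regard an extension of their analyses as promising, and leave it open.

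Later work went in other directions. Fischer, Warwicker and Witt \cite{FWW24} added a bend to the decision boundary and considered updates after single samples. Lv et al.\ \cite{LQS24,LQL25} analyzed architecture search with two-dimensional inputs. Lin and Chen \cite{LC26} proved regret bounds for neuroevolution combined with online learning. We know of no earlier runtime bound for the \oona in growing dimension.

We show that the efficiency of the \oona on \quarter ends at dimension $\Theta(\log r)$. Beyond this point, and outside one narrow range of~$r$, we determine the $D$-th root of its expected time up to a factor $1+o(1)$. For instance, with $r=\Theta(D)$ a single neuron with harmonic mutation needs $(\Theta(D/\log D))^{D/2}$ expected steps on \quarter, but only polynomially many on \half.

The reason is as follows. Each of the two relevant weights contains a product of $D-2$ sines and is therefore exponentially small at first. Such a neuron knows almost nothing about the label. If the negative class is the larger one, selection rewards the neuron for firing less often, until it never fires at all. From then on, the angles receive no guidance. The neuron can return only when the product of sines reaches order $1/\sqrt{rD}$ by chance. We identify this threshold up to a constant factor and show that, for harmonic mutation on \quarter, the remainder of the run takes polynomial time.

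Several ingredients have predecessors. Dead neurons are familiar from gradient-based training \cite{LSSK20}, as is the slowdown caused by a small initial overlap with the target \cite{BGJ21}. Random walks on plateaus are a classical topic of runtime analysis \cite{GKS99} and have been treated by Fourier methods \cite{DK23}. Our reflection argument is two-point symmetrization \cite{BT76}, our lattice point estimates are elementary relatives of those in \cite{MO90}, and the comparison with uninformative labels follows the idea of statistical query lower bounds \cite{Kea98}. We prove the versions that we need.

Section~\ref{sec:prelim} defines the networks, the algorithm and the problems. Section~\ref{sec:runtime} contains the runtime results, and Section~\ref{sec:concl} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

Throughout, $r$ is a positive multiple of~$8$, $D\ge 64$ and $n=D-2$. Asymptotic statements refer to $D\to\infty$ with $r=r(D)$. We write $\poly$ for $(rD)^{O(1)}$.

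\subsection{Neurons and Networks}

Let $\mu$ be the uniform probability measure on the unit sphere in~$\R^D$. A neuron with unit normal vector~$w$ and bias $\beta\in[-1,1]$ fires on the cap $C(w,\beta)=\{x\mid\ip{x}{w}\ge\beta\}$. The volume of this cap is
\[
V(\beta)=\int_\beta^1h(s)\,ds,\qquad h(s)=c_D(1-s^2)^{(D-3)/2},
\]
where $c_D$ makes $h$ a density on $[-1,1]$. We call the neuron \emph{dead} if $\beta=1$. A network computes the OR of $N$ neurons.

A neuron is encoded by $\varphi_1,\dots,\varphi_{D-1}\in\Z_r$ and $b\in\{0,\dots,r\}$. Its bias is $\beta=2b/r-1$, its angles are $\psi_i=2\pi\varphi_i/r$, and
\[
w_i=\sin\psi_1\cdots\sin\psi_{i-1}\cos\psi_i\quad(i<D),\qquad
w_D=\sin\psi_1\cdots\sin\psi_{D-1}.
\]
The encoding is spelled out in \cite{FLW23} only for $D=2$. We use standard spherical coordinates, in which $\psi_{D-1}$ is the polar angle in the last two dimensions, as in the problem definitions of that paper. Every angle has the same range as in the planar case. We call $\psi_1,\dots,\psi_n$ the \emph{inclinations} and $\psi_{D-1}$ the \emph{azimuth}.

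\begin{definition}
The \emph{projection} of a neuron is $(w_{D-1},w_D)$. Its length $\rho=\prod_{i=1}^n|\sin\psi_i|$ is the \emph{alignment} of the neuron. For uniformly random $\varphi_1,\dots,\varphi_n\in\Z_r$, let
\[
q(c)=\prob\bigl(\rho\ge c/\sqrt{rD}\bigr).
\]
\end{definition}

To \emph{straighten} an angle with $0<|\sin\psi_i|<1$ means to replace it by $\pi/2$ or $3\pi/2$, keeping the sign of its sine. Since $\cos x\le e^{-x^2/2}$ for $|x|\le\pi/2$, this increases $\ln|\sin\psi_i|$ by at least $\delta:=2\pi^2/r^2$.

\subsection{Algorithms}

The \oona starts from a uniformly random search point. In each step, it creates an offspring by mutating each of the $DN$ components independently with probability $1/(DN)$. A mutation adds $\pm\ell$ with a uniform sign, modulo~$r$ for angles and modulo $r+1$ for biases. \emph{Local} mutation uses $\ell=1$. \emph{Harmonic} mutation chooses $\ell\in\{1,\dots,r\}$ with probability $1/(\ell H_r)$, where $H_r=\sum_{i\le r}1/i$. The offspring replaces the parent unless its fitness is smaller.

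For $N=1$ and harmonic mutation, any prescribed offspring that differs from the parent in at most $j\ge1$ components has probability at least $p^j$, where $p:=1/(8DrH_r)$.

\paragraph{Optimization time} As in \cite{FLW23}, the optimization time~$T$ counts fitness evaluations until the encoding of the current search point differs by less than~$1$, in every component, from that of an optimal real-valued solution. For lower bounds, we use that a positive integer random variable~$X$ with $\prob(X\le t)\le tu$ for all~$t$ satisfies
\begin{equation}\label{eq:tail}
\expect{X}\ge\sum_{t\ge0}\max\{0,1-tu\}\ge\frac1{2u}.
\end{equation}

\subsection{Problems}

\begin{definition}
An \emph{arc problem} is given by a finite union of arcs of the circle that does not depend on $D$ or~$r$. Its positive class~$S$ consists of the points~$x$ of the sphere for which the direction of $(x_{D-1},x_D)$ lies in this union. We write $a=\mu(S)$ and call the problem \emph{balanced} if $a=1/2$.
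\end{definition}

All four benchmarks of \cite{FLW23} are arc problems. The problems \half ($x_D\ge0$) and \twoquarters ($x_{D-1}x_D\ge0$) are balanced. The problem \quarter has positive class $Q=\{x\mid x_{D-1},x_D\ge0\}$ and $a=1/4$. The problem \localopt consists of three arcs with $a=7/12$.

The fitness~$f$ is the volume of the correctly classified points. If the network fires on the set~$U$, then
\begin{equation}\label{eq:fitness}
f=1-a+2\mu(U\cap S)-\mu(U).
\end{equation}
Given $\ip xw=s$, a uniform point has the form $x=sw+\sqrt{1-s^2}\,y$, where $y$ is a uniform unit vector orthogonal to~$w$. Let $P_w(s)$ be the probability that this point lies in~$S$. For a single neuron, \eqref{eq:fitness} becomes
\begin{equation}\label{eq:slices}
f(w,\beta)=1-a+\int_\beta^1(2P_w(s)-1)h(s)\,ds.
\end{equation}

\section{Runtime Analysis}\label{sec:runtime}

The first theorem serves as a baseline. On \half, a moderate resolution suffices for polynomial time, even though the bias evolves.

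\begin{theorem}\label{thm:half}
Let $u=(1-2/r)^{D-1}$. For the \oona with $N=1$ and harmonic mutation on \half,
\[
\frac1{2u}\le\expect T\le\frac{\poly}{u}.
\]
In particular, $\expect T\le\poly$ if $r=\Omega(D/\log D)$.
\end{theorem}

We need to describe how the angles move in the absence of selection. A step of the \emph{free walk} mutates each of the $D-1$ angles independently with probability~$1/D$. Let $k_1=\lceil r^2DH_r\ln(rD)\rceil$.

\begin{lemma}\label{lem:walk}
Consider $k$ steps of the free walk from a fixed start, with either mutation operator.
\begin{enumerate}
\item If $k\ge k_1$, every angle vector has probability between $\frac12r^{-(D-1)}$ and $2r^{-(D-1)}$.
\item For every~$k$, the angles are independent, and the expectation of $G=\sum_{i=1}^n\cos^2\psi_i$ lies between the initial value of~$G$ and~$n/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The angles perform independent symmetric random walks on~$\Z_r$. If $X$ is one displacement, the eigenvalues are $\lambda_j=\expect{\cos(2\pi jX/r)}$ for $j\in\Z_r$. We have $\prob(X=0)\ge1/2$ and $\prob(X=\pm1)\ge1/(DH_r)$. Hence, for $j\ne0$,
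\[
0\le\lambda_j\le1-\frac{1-\cos(2\pi/r)}{DH_r}\le1-\frac8{r^2DH_r}.
\]
By Fourier inversion, after $k\ge k_1$ steps each value of an angle has probability $(1\pm r(rD)^{-8})/r$. Multiplying over the angles gives the first claim. Each step multiplies the expectation of $\cos2\psi_i=2\cos^2\psi_i-1$ by $\lambda_2\in[0,1]$, which gives the second.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:half}}
If $w_D>0$, then $P_w(s)=1-P_w(-s)\ge1/2$ for $s>0$. Thus \eqref{eq:slices} gives
\begin{equation}\label{eq:half}
\frac12\le f(w,\beta)\le f(w,0)=\frac12+\frac{\arcsin w_D}{\pi}.
\end{equation}
Likewise, $f=1/2$ if $w_D=0$ and $f\le1/2$ if $w_D<0$. The optimum has $w_D=1$ and $\beta=0$, and all its encodings are integral.

Until a point with $w_D\ne0$ is generated, every offspring is accepted, so the angles follow the free walk. This walk preserves the uniform distribution, under which $w_D\ne0$ has probability~$u$. The lower bound follows from a union bound and~\eqref{eq:tail}.

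For the upper bound, suppose first that $w_D=0$. By Lemma~\ref{lem:walk}, an offspring with $w_D\ne0$ appears within $k_1$ steps with probability at least~$u/2$. Consider the first such offspring and the first angle whose sine vanishes in its parent. Reversing the sign of the mutation of this angle reverses the sign of~$w_D$. So with probability $1/2$, the offspring has $w_D>0$ and is accepted. From any point with $w_D\neq0$, we obtain $f>1/2$ by setting $\beta=0$ and, if necessary, adding $\pi$ to the azimuth. Hence $f>1/2$ is reached in expected time $\poly/u$. From then on, $w_D>0$ and therefore $-\ln w_D\le D\ln r$.

Now consider steps that set $\beta=0$ and, unless $w_D=1$, straighten one angle. Such a step has probability at least~$p^2$. It is accepted and either reaches the optimum or increases $\ln w_D$ by at least~$\delta$. By~\eqref{eq:half}, $w_D$ never falls below its new value afterwards. Thus $\poly$ such steps suffice.
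\end{proofof}

We now come to the main result. Call the resolution \emph{fine} if $r=\omega(\sqrt{D/\ln D})$ and $\ln r=o(D)$, and \emph{coarse} if $r=o(\sqrt{D/\ln D})$. Define
\[
B=\begin{cases}\sqrt{\dfrac{\pi D}{2e\ln(rD)}}&\text{if $r$ is fine,}\\[3mm] r/2&\text{if $r$ is coarse.}\end{cases}
\]

\begin{theorem}\label{thm:quarter}
Consider the \oona with $N=1$ and harmonic mutation on \quarter.
\begin{enumerate}
\item For all $r$ and $D$,
\[
\frac{1}{2(r+1)\,q(1/8)}\le\expect T\le\frac{\poly}{q(9)}.
\]
\item If $r$ is fine or coarse, then $\expect T=((1+o(1))B)^D$.
\item We have $\expect T\le\poly$ if and only if $D=O(\log r)$.
\end{enumerate}
\end{theorem}

The proof compares each neuron with one that cannot see the label. Let $w^\circ$ be a closest unit vector to~$w$ whose last two coordinates vanish, with a fixed choice if $\rho=1$. The \emph{blind copy} of $C=C(w,\beta)$ is $C^\circ=C(w^\circ,\beta)$. Caps can be exponentially small, so we need a bound on the relative error of this replacement.

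\begin{lemma}\label{lem:blind}
Every neuron in the search space satisfies
\[
\mu(C\setminus C^\circ)=\mu(C^\circ\setminus C)\le\min\bigl\{\rho/4,\ \rho\sqrt{rD}\,V(\beta)\bigr\}.
\]
On every arc problem, a network with caps $C_1,\dots,C_N$ and union~$U$ satisfies
\begin{equation}\label{eq:blind}
\bigl|f-(1-a)+(1-2a)\mu(U)\bigr|\le2\sum_{j=1}^N\mu(C_j\setminus C_j^\circ).
\end{equation}
\end{lemma}

\begin{proof}
The two differences have equal volume because the two caps do. Both are null sets if $\rho=0$ or $|\beta|=1$. Otherwise, $1-\beta^2\ge2/r$, and the angle between $w$ and $w^\circ$ is $\theta=\arcsin\rho\le\pi\rho/2$.

Project a uniform point onto the plane spanned by $w$ and~$w^\circ$. The image has a uniform direction, independent of its length, and the length exceeds $|\beta|$ with probability $(1-\beta^2)^{n/2}$. On circles of radius less than $|\beta|$, the two neurons agree. On larger circles, they fire on arcs that differ by a rotation through~$\theta$. Therefore
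\[
\mu(C\setminus C^\circ)\le\frac{\theta}{2\pi}(1-\beta^2)^{n/2}\le\frac\rho4(1-\beta^2)^{n/2}.
\]
From $1-s^2\le e^{-s^2}$ we get $c_D\ge\sqrt{(D-3)/(2\pi)}$, and so
\[
V(\beta)\ge\int_\beta^1s\,h(s)\,ds=\frac{c_D}{D-1}(1-\beta^2)^{(n+1)/2}\ge\frac{(1-\beta^2)^{(n+1)/2}}{\sqrt{4\pi D}}.
\]
Hence $\mu(C\setminus C^\circ)/V(\beta)\le(\rho/4)\sqrt{2\pi rD}\le\rho\sqrt{rD}$.

Let $U^\circ$ be the union of the blind copies. Membership in $U^\circ$ depends only on $x_1,\dots,x_n$, which are independent of the direction of $(x_{D-1},x_D)$. Thus $\int_{U^\circ}(\mathbf 1_S-a)\,d\mu=0$, and
\[
\mu(U\cap S)-a\mu(U)=\int_{U\setminus U^\circ}(\mathbf 1_S-a)\,d\mu-\int_{U^\circ\setminus U}(\mathbf 1_S-a)\,d\mu.
\]
Both domains have volume at most $E=\sum_j\mu(C_j\setminus C_j^\circ)$, and the integrand lies in $[-a,1-a]$. So the right-hand side lies in $[-E,E]$. Together with \eqref{eq:fitness}, this gives~\eqref{eq:blind}.
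\end{proof}

For an unbalanced problem, put $c_0=|1-2a|/(4N)$. Call a search point \emph{aligned} if one of its neurons has $\rho\ge c_0/\sqrt{rD}$. Let $\tau$ be the number of the first evaluation of an aligned point, whether or not this point is accepted.

We will couple the algorithm with the \emph{bias process}. This process has the same initial point and the same random mutations as the algorithm, but accepts an offspring exactly if no bias has decreased. Its decisions ignore the angles. Hence, conditional on all initial biases and all bias mutations, each point that it generates has uniformly distributed angles.

\begin{lemma}\label{lem:dead}
Consider an arc problem with $a<1/2$, any~$N$ and either mutation operator. A point that is not aligned has $f\le1-a$, with equality exactly if all its neurons are dead. Moreover,
\[
\expect\tau\ge\frac1{2N(r+1)^Nq(c_0)}.
\]
\end{lemma}

\begin{proof}
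For a point that is not aligned, the right-hand side of \eqref{eq:blind} is at most $2Nc_0\,\mu(U)=(1-2a)\mu(U)/2$. This proves the first claim.

With probability $(r+1)^{-N}$, all neurons are dead initially. Condition on this event. By the first claim, the algorithm and the bias process generate the same points up to time~$\tau$. Each point of the bias process is aligned with probability at most $Nq(c_0)$. Now apply~\eqref{eq:tail}.
\end{proof}

The next lemma estimates how rare aligned points are.

\begin{lemma}\label{lem:volume}
Let $0<c\le9$ be a constant and $L=\ln(\sqrt{rD}/c)$.
\begin{enumerate}
\item We have $(2/r)^n\le q(c)\le\bigl(\sqrt{4eL/(\pi n)}+\sqrt{2\pi e}/r\bigr)^n$.
\item If $r$ is fine or coarse, then $q(c)=((1+o(1))B)^{-D}$.
\item If $D=O(\log r)$, then $q(c)\ge r^{-O(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write each inclination as $\pm\pi/2+2\pi k_i/r$ with an integer $|k_i|\le r/4$. Then $q(c)$ is the probability that
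\begin{equation}\label{eq:budget}
\sum_{i=1}^n-\ln\cos(2\pi k_i/r)\le L.
\end{equation}
The case $k=0$ gives $q(c)\ge(2/r)^n$. Condition \eqref{eq:budget} implies $\|k\|_2\le R:=(r/\pi)\sqrt{L/2}$. So $q(c)\le(2/r)^nK_n(R)$, where $K_d(z)$ counts the points of~$\Z^d$ of norm at most~$z$. Placing a unit cube around each point shows that
\[
v_d\,\max\{0,z-\sqrt d/2\}^d\le K_d(z)\le v_d\,(z+\sqrt d/2)^d.
\]
Here $v_d$ is the volume of the unit ball. By Stirling's formula, $v_d^{1/d}$ is at most $\sqrt{2\pi e/d}$ and asymptotically equal to it. This proves the first statement.

For the second statement, we may exchange the exponents $n$ and~$D$, because $1\le B^2\le D$ for large~$D$. If $r$ is coarse, then $j:=\lfloor R^2\rfloor=o(n)$. Every point counted by $K_n(R)$ has $\sum_i|k_i|\le j$. Hence $K_n(R)\le2^j\binom{n+j}{j}=e^{o(n)}$, as required.

If $r$ is fine, then $L\sim\frac12\ln(rD)$, $L=o(n)$ and $R/\sqrt n\to\infty$. The upper bound on $q(c)$ follows from the first statement. For the lower bound, split the inclinations into blocks with sizes between $d_0$ and $2d_0$, where $d_0=\lfloor\sqrt{n/L}\rfloor\to\infty$. Give a block of size~$d$ the share $dL/n=o(1)$ of the right-hand side of~\eqref{eq:budget}. Since $-\ln\cos x\sim x^2/2$ as $x\to0$, the block stays within its share if its $k$-vector has norm at most $(1-o(1))R\sqrt{d/n}$. The number of these vectors is at least
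\[
v_d\Bigl((1-o(1))R\sqrt{d/n}-\sqrt d/2\Bigr)^d=\Bigl((1-o(1))R\sqrt{2\pi e/n}\Bigr)^d,
\]
uniformly over the blocks. They describe disjoint events of probability $(2/r)^d$ each. Multiplying over the blocks and using $(2/r)R\sqrt{2\pi e/n}\sim1/B$ proves the second statement.

Finally, let $D\le A\ln r$ for a constant~$A$. Then $L\ge n/(2A)$ for large~$D$. Define $\gamma\in(0,\pi/2)$ by $-\ln\cos\gamma=1/(2A)$. Condition \eqref{eq:budget} holds if $|2\pi k_i/r|\le\gamma$ for all~$i$. This has probability at least $(\gamma/\pi)^n=r^{-O(1)}$.
\end{proof}

For the matching upper bound, we need some properties of the fitness landscape. Let $m(w)=\min\{w_{D-1},w_D\}$ and $w^*=(0,\dots,0,1,1)/\sqrt2$. To \emph{center} a neuron means to change its azimuth so that its projection has direction~$\pi/4$.

\begin{lemma}\label{lem:landscape}
The following holds for one neuron with real-valued parameters on \quarter.
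\begin{enumerate}
\item If $f(w,\beta)>3/4$, then $0<\beta<1$ and $m(w)>0$.
\item Centering does not decrease the fitness.
\item If $w'_{D-1}>w_{D-1}$ and $w'_D>w_D$, then $f(w',\beta)\ge f(w,\beta)$. The inequality is strict if $\beta>0$ and $0<m(w)<\sqrt{1-\beta^2}$.
\item If $0<s<1$ and $m(w)\ge\dfrac{2\sqrt{1-s^2}}{s\sqrt{D-1}}$, then $P_w(s)\ge3/4$.
\item Every optimal solution has $\rho=1$. There is a grid value $\hat\beta$ such that $(w^*,\hat\beta)$ has maximum fitness in the search space and meets the criterion that defines~$T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By \eqref{eq:fitness}, $f>3/4$ means that more than half of the cap lies in~$Q$. This is impossible for $\beta\le0$ and for $\beta=1$. If $w_D\le0$, changing the sign of $x_D$ maps $C\cap Q$ into $C\setminus Q$, up to a null set, so it is impossible again. The same applies to~$w_{D-1}$.

(2) Fixing $x_1,\dots,x_n$ leaves a circle. The cap meets it in an arc whose midpoint is the direction of the projection and whose length does not depend on the azimuth. The overlap of this arc with the positive quadrant is largest when their midpoints agree.

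(3) Let $C'=C(w',\beta)$ and $v=w'-w$. The reflection~$\sigma$ in the hyperplane $v^\perp$ maps $C\setminus C'$ onto $C'\setminus C$. Every $z\in C\setminus C'$ has $\ip zv<0$, so $\sigma$ adds a positive multiple of~$v$ to it. In particular, $z\in Q$ implies $\sigma z\in Q$. Therefore
\begin{equation}\label{eq:reflect}
f(w',\beta)-f(w,\beta)=2\mu\{z\in C\setminus C'\mid z\notin Q,\ \sigma z\in Q\}\ge0.
\end{equation}
For strictness, assume by symmetry that $m(w)=w_D$. The hypotheses allow us to choose $\kappa\in(0,1)$ with
\[
\kappa\sqrt{1-(w'_D)^2}<\beta<\kappa\sqrt{1-w_D^2}.
\]
Let $\hat w$ be the normalization of $(w_1,\dots,w_{D-1},0)$. Let $y$ be a unit vector that is orthogonal to $w$ and~$w'$ and has $y_{D-1}=y_D=0$. The point $z=\kappa\hat w+\sqrt{1-\kappa^2}\,y$ satisfies $\ip z{w'}<\beta<\ip zw$, $z_{D-1}>0$ and $z_D=0$. The last two coordinates of $\sigma z$ are strictly positive. So all points near~$z$ with a negative last coordinate belong to the set in~\eqref{eq:reflect}, which therefore has positive volume.

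(4) The point $x=sw+\sqrt{1-s^2}\,y$ can have $x_D<0$ only if $y_D<-2/\sqrt{D-1}$. The variable $y_D$ is symmetric and has variance at most $1/(D-1)$. By Chebyshev's inequality, this event has probability at most~$1/8$. The same holds for $x_{D-1}$.

(5) By (2) and (3), $f(w,\beta)\le f(w^*,\beta)$ for all $w$ and~$\beta$. We have $P_{w^*}(s)=0$ for $s\le0$. For $s>0$, we have $P_{w^*}(s)=\prob(|Y|\le s/\sqrt{1-s^2})$, where $Y$ is one coordinate of a uniform unit vector in~$\R^{D-1}$. This function crosses $1/2$ exactly once, at some $\beta^*\in(0,1/\sqrt2)$. By \eqref{eq:slices}, $f(w^*,\cdot)$ increases strictly up to $\beta^*$ and then decreases strictly to~$3/4$. Thus the best grid value $\hat\beta$ is less than one grid step away from~$\beta^*$. Moreover, an optimal solution has $\beta=\beta^*$ and, by~(1), $0<m(w)\le1/\sqrt2<\sqrt{1-\beta^2}$. If it had $\rho<1$, lengthening its projection would improve it by~(3).
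\end{proof}

\begin{proofof}{1st statement of Theorem~\ref{thm:quarter}}
By Lemma~\ref{lem:landscape}(5), the inclinations of an optimal solution are encoded by the integers $r/4$ and $3r/4$. So a search point meeting the criterion for~$T$ has $\rho=1$, and $T\ge\tau$. Lemma~\ref{lem:dead} with $c_0=1/8$ gives the lower bound. We prove the upper bound in three parts.

\emph{Leaving fitness $3/4$.} Let $\rho_1=9/\sqrt{rD}$, and note that $\rho_1<\min\{1/2,\sqrt{2/r}\}$. Call a search point \emph{promising} if $f=3/4$ and at least one of $\rho\ge\rho_1$ and $\beta<1$ holds. We claim that a promising point can be strictly improved by changing at most two components.

If $\rho\ge\rho_1$, center the neuron and set $\beta=1-2/r$. For $\beta\le s<1$ we have $s\ge3/4$ and $1-s^2\le4/r$. Since $m(w)\ge9/\sqrt{2rD}\ge16/(3\sqrt{r(D-1)})$, Lemma~\ref{lem:landscape}(4) and \eqref{eq:slices} give $f>3/4$.

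Otherwise, $\rho<\rho_1$ and $\beta<1$. Lemma~\ref{lem:dead} shows that $\rho>0$. Also $\beta>0$, since for $\beta\le0$ inequality \eqref{eq:blind} would give $f\le1/2+\rho/2<3/4$. After centering, $0<m(w)<\sqrt{2/r}\le\sqrt{1-\beta^2}$. By Lemma~\ref{lem:landscape}(2) and~(3), centering and straightening one inclination is a strict improvement. This proves the claim.

\emph{Crossing the plateau.} Start from any point with $f\le3/4$. With probability at least~$p$, the neuron is dead after one step. While it remains dead, its angles follow the free walk, which pauses whenever the bias is mutated. By Markov's inequality, with probability at least $1-2/D$ there are at most $k_1$ pauses in the next $2k_1$ steps. The pauses are independent of the angle mutations. By Lemma~\ref{lem:walk}, the walk therefore ends with $\rho\ge\rho_1$ with probability at least $q(9)/4$.

In this case, the algorithm either follows the walk to its end or accepts a point with $\beta<1$ earlier. Either way, it visits a point that is promising or has $f>3/4$. So a phase of $2k_1+2$ steps reaches $f>3/4$ with probability at least $p^3q(9)/4$. The expected time for this is at most $\poly/q(9)$.

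\emph{Climbing to the optimum.} From now on $f>3/4$. Hence $0<\beta<1$, $m(w)>0$ and, by Lemma~\ref{lem:dead}, $-\ln\rho\le\ln(8\sqrt{rD})$. In each state we designate one \emph{useful} step of probability at least~$p^2$, and we bound the number of useful steps in a run.

If $\rho=1$, the useful step moves to $(w^*,\hat\beta)$. It is accepted and ends the run.

If $\rho<1$ and $m(w)\ge\sqrt{1-\beta^2}$, the useful step lowers $\beta$ by $2/r$. Here $\beta\ge1/\sqrt2$. For $\beta-2/r\le s\le\beta$ we have $s>0.45$ and $1-s^2\le1-\beta^2+4/r\le3(1-\beta^2)$. As $D\ge64$, Lemma~\ref{lem:landscape}(4) applies, and the step is a strict improvement. Before the step, the cap lies inside~$Q$, so $f=3/4+V(\beta)$. There are at most $r$ such fitness values, and hence at most $r$ such steps.

If $\rho<1$ and $m(w)<\sqrt{1-\beta^2}$, the useful step straightens one inclination. It is accepted and raises the alignment to some $\rho'\ge e^\delta\rho$. Later steps may lose alignment in exchange for a better bias or azimuth, so we count by \emph{type}, meaning the pair of the bias and the direction of the projection. Consider a later state of the same type that also falls under the present case. Its alignment is at least~$\rho'$, since otherwise the fitness would have decreased, by the strict part of Lemma~\ref{lem:landscape}(3). Each of the at most $r^2$ types thus accounts for at most $1+\ln(8\sqrt{rD})/\delta$ such steps.

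In total there are $\poly$ useful steps, each with expected waiting time at most~$p^{-2}$.
\end{proofof}

\begin{proofof}{2nd and 3rd statement of Theorem~\ref{thm:quarter}}
If $r$ is fine or coarse, then $\poly=e^{o(D)}$. So the second statement follows from the first and Lemma~\ref{lem:volume}(2). If $D=O(\log r)$, Lemma~\ref{lem:volume}(3) gives $\expect T\le\poly$. Otherwise, $\ln r=o(D)$ along a subsequence. There, Lemma~\ref{lem:volume}(1) and $r\ge8$ give $q(1/8)\le(0.52+o(1))^n$. Hence $\expect T=e^{\Omega(D)}$ along the subsequence, which is not polynomial in $r$ and~$D$.
\end{proofof}

In the remaining range $r=\Theta(\sqrt{D/\ln D})$, Lemma~\ref{lem:volume}(1) still yields $\expect T=(\Theta(r))^D$. For comparison, $(w^*,\hat\beta)$ has $2^n$ encodings, so uniform random search finds it in expected time $O((r/2)^D)$. For coarse~$r$, the \oona does not improve on the base of this bound.

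The order of the inputs is essential. Suppose that the positive class is $\{x\mid x_1,x_2\ge0\}$ instead. Then setting $\psi_1=\pi/4$, $\psi_2=0$ and $\beta=\hat\beta$ ends the run, and the expected time is $O(p^{-3})$. Renaming two inputs can thus turn a polynomial runtime into a superexponential one.

The lower bound so far rests on an unlikely initialization. The next theorem shows that, for a wide range of parameters, ordinary runs are trapped as well. It also covers \localopt, and it concerns a much weaker goal than optimization. Let $T^+$ be the number of evaluations until a network beats both constant classifiers, that is, has $f>\max\{a,1-a\}$.

\begin{theorem}\label{thm:unbalanced}
Consider the \oona on an unbalanced arc problem.
\begin{enumerate}
\item Let $N=1$ or $a<1/2$. With either mutation operator, $\expect{T^+}\ge1/(2N(r+1)^Nq(c_0))$.
\item Let $N=1$ and $r\le D/\ln D$. With either mutation operator, $T^+\ge1/(Dq(c_0))$ with probability $1-O(1/\log D)$.
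\item Let $N=1$ and $\ln r=o(D)$. With local mutation, $T^+\ge1/(4q(c_0))$ with probability $\Omega(1)$.
\end{enumerate}
If $N$ is constant and $r$ is fine or coarse, all three bounds are $((1+o(1))B)^D$. For \quarter with $N=1$, they also hold for~$T$.
\end{theorem}

\begin{proof}
For $N=1$, the fitness of $(w,\beta)$ on~$S$ equals that of $(w,-\beta)$ on the arc problem $\{x\mid-x\notin S\}$, which has volume $1-a$. The map $b\mapsto r-b$ preserves the distributions of initialization and mutation. So we may assume $a<1/2$. By Lemma~\ref{lem:dead}, $T^+\ge\tau$, and we have seen that $T\ge\tau$ on \quarter with $N=1$. It therefore suffices to bound~$\tau$. The first statement is then Lemma~\ref{lem:dead}, and the asymptotic form of the bounds follows from Lemma~\ref{lem:volume}(2).

\emph{Second statement.} Let $T_b$ be the number of points that the bias process generates until its neuron is dead. At distance $d=r-b>0$, the bias increases with probability at least $1/(2D)$ for local mutation and at least $H_d/(2DH_r)$ for harmonic mutation. Since $\sum_{d\le r}1/H_d=O(r/H_r)$, we have $\expect{T_b}=O(rD)$ in both cases.

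Uniform inclinations give $\rho>0$ with probability $(1-2/r)^n=O(D^{-2})$. The time $T_b$ is determined by the initial bias and the bias mutations. Conditioning on these, we see that the first $T_b$ points all have $\rho=0$, except with probability $O(\expect{T_b}/D^2)=O(1/\log D)$.

For $\rho=0$, inequality \eqref{eq:blind} gives $f=1-a-(1-2a)V(\beta)$, which is strictly increasing in~$\beta$. Outside the exceptional event, the algorithm thus agrees with the bias process until the neuron is dead. By Lemma~\ref{lem:dead}, it continues to agree up to time~$\tau$. Hence $\prob(\tau\le t)\le O(1/\log D)+tq(c_0)$.

\emph{Third statement.} Here selection may act on the angles before the neuron dies, so we have to limit its effect. Let $\varepsilon=10^{-4}$. Condition on an initial distance $d=r-b\le\varepsilon r$, which has probability at least $\varepsilon/2$. Recall that $G=\sum_{i\le n}\cos^2\psi_i$, and note that $\rho\le e^{-G/2}$. With $t_0=\lfloor8\varepsilon rD\rfloor$, consider the following events.
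\begin{itemize}
\item Initially, $G\ge0.4n$.
\item The first $t_0$ steps contain at most $32\varepsilon rn$ mutations of inclinations.
\item The first $t_0$ steps contain at least $d$ mutations of the bias by~$+1$.
\end{itemize}
The first has probability $1-o(1)$ by Hoeffding's inequality. The other two have probability at least $3/4$ each by Markov's inequality; for the last one, the expected waiting time for $d$ such mutations is $2Dd$. Suppose that all three occur.

A local mutation changes $G$ by at most $2\pi/r$. So all points generated in these steps have $G\ge0.4n-64\pi\varepsilon n\ge n/5$ and $\rho\le e^{-n/10}$. As $\ln r=o(D)$, none of them is aligned for large~$D$, and Lemma~\ref{lem:blind} gives
\[
1-a-f=(1-2a+o(1/r))\,V(\beta).
\]
Since $h$ decreases on $[0,1]$, we have $V(\beta+2/r)\le(1-2/r)V(\beta)$ for $0\le\beta\le1-2/r$. Thus, until the neuron dies, every increase of the bias is accepted and every decrease is rejected. Altogether, with probability $\Omega(1)$ the neuron first dies before time~$\tau$ and has $G\ge n/5$ at that moment.

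From such a state, the algorithm follows the bias process up to time~$\tau$. Condition on the steps in which the bias is mutated. Then the angles of each offspring are distributed like the free walk after some fixed number of steps. By Lemma~\ref{lem:walk}(2) and Hoeffding's inequality, the offspring has $G>n/10$ except with probability at most $e^{-n/50}$, and in that case it is not aligned.

With probability at least $1-2/D$, the walk advances at least $k_1$ times in the first $2k_1$ steps. By Lemma~\ref{lem:walk}(1), each later offspring is then aligned with probability at most $2q(c_0)$. So an aligned point appears within $t$ steps with probability at most
\[
2/D+2k_1e^{-n/50}+2tq(c_0).
\]
For $t\le1/(4q(c_0))$, this is at most $1/2+o(1)$.
\end{proof}

For example, take $r=8\lfloor D/(8\ln D)\rfloor$ and one neuron with harmonic mutation. Then \half takes polynomial expected time. On \quarter and \localopt, with probability $1-o(1)$, the algorithm needs $(\Omega(D/\log D))^{D/2}$ steps merely to beat a constant classifier.

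Balanced problems avoid this trap, but our analysis of \half relies on exponentially small fitness differences. We finally show that the algorithm fails when it has to detect them from data. The \emph{sampling \oona} draws $M$ fresh uniform points in every step. It accepts the offspring if it classifies at least as many of these points correctly as the parent does.

\begin{theorem}\label{thm:sampling}
Consider the sampling \oona on a balanced arc problem, with any $r$ and~$N$ and either mutation operator. For every $\varepsilon>0$, the probability that one of the first $t$ generated points has $f\ge1/2+\varepsilon$ is at most
\[
tN\,(M+1/\varepsilon)\,(2/\pi)^{D-2}.
\]
\end{theorem}

\begin{proof}
Define a second process with the same initial point, mutations and samples. In each comparison, it replaces all neurons by their blind copies. The labels of the sample are independent fair coins, and they are independent of the outputs of the blind networks. Flipping all labels turns a score~$s$ into $M-s$. Hence the probability of accepting a point~$z'$ from the parent~$z$ equals that of accepting $z$ from~$z'$. Mutation is symmetric too, so the second process has a symmetric transition matrix. All its parents and offspring are therefore uniformly distributed.

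For a uniform neuron, $\expect\rho=((2/r)\cot(\pi/r))^n\le(2/\pi)^n$. By Lemma~\ref{lem:blind}, a network and its blind version disagree on a set of volume at most $\sum_j\rho_j/2$. In one step of the second process, a sample point falls into this set for the parent or the offspring with probability at most $MN(2/\pi)^n$. Until this happens, the two processes coincide.

Finally, \eqref{eq:blind} gives $f\le1/2+\sum_j\rho_j/2$. By Markov's inequality, a uniform search point has $f\ge1/2+\varepsilon$ with probability at most $N(2/\pi)^n/\varepsilon$. A union bound over the steps completes the proof.
\end{proof}

Thus, for constant~$N$, gaining a constant advantage on \half or \twoquarters with constant probability requires $tM=\Omega((\pi/2)^D)$ examples, whatever the resolution.

\section{Conclusions}\label{sec:concl}

We have analyzed the \oona in growing dimension under standard spherical coordinates. For one neuron with harmonic mutation, \quarter takes polynomial expected time exactly if $D=O(\log r)$. For fine and coarse resolutions, the expected time is $((1+o(1))B)^D$ with an explicit base~$B$. The obstacle is the plateau of dead neurons, which arises on every unbalanced arc problem. Its size comes from the encoding, which makes the last weights exponentially small. The same property of the encoding makes balanced problems hard when selection uses fresh samples.

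Some questions remain. We have not shown that a bound polylogarithmic in~$r$ holds on \quarter when $D$ is a small multiple of $\log r$. For harmonic mutation and $r>D/\ln D$, our lower bound concerns only the expected time, so restarts might help. Theorem~\ref{thm:sampling} does not cover a fixed training set. It would also be interesting to analyze encodings that treat all inputs alike.

\end{document}
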